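# Tuck's incompressibility function: the Poisson limit law from polar coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a polynomial whose $N$ zeros are independent standard Gaussian numbers (the Poisson ensemble), Berry and Shukla found the large-$N$ distribution $P(Q)$ of Tuck's function at the origin, as an integral with infinitely many poles. We give a short, self-contained proof. Polar coordinates yield an exact identity for independent uniform zeros on a circle, which implies that the limit law is that of $V\cos^2\theta$. Here $\theta$ is a uniform angle and $V\geq1$ is an independent variable with an elementary Laplace transform. The integral, the moments, the singularities at $Q=0$ and $Q=1$ and the large-$Q$ decay all follow from this factorization, without regularization. The densities are also shown to converge at every positive $Q\neq1$. The corresponding problem for random-matrix eigenvalues is not treated.

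## 1. Introduction

For a polynomial $D(x)$ with real zeros $x_1,\dots,x_N$, Tuck's function $D'^2/(D'^2-DD'')$ takes at $x=0$ the value

$$Q_N=\frac{S_{1N}^2}{S_{2N}},\qquad S_{1N}=\sum_{n=1}^N\frac1{x_n},\quad S_{2N}=\sum_{n=1}^N\frac1{x_n^2}.\tag{1.1}$$

The main analytical result of Berry and Shukla [1], in their sections 4 and 5, is the large-$N$ law of $Q_N$ when the $x_n$ are independent standard Gaussian variables. We assume this ensemble throughout. The law involves the entire function

$$G(\lambda)=1+\int_1^\infty\left(1-e^{\lambda/u^2}\right)du=1-\sum_{j=1}^\infty\frac{\lambda^j}{j!\,(2j-1)},\tag{1.2}$$

whose series shows that

$$G(\lambda)-2\lambda G'(\lambda)=e^\lambda.\tag{1.3}$$

On the real axis $G$ decreases strictly through $G(0)=1$ to $-\infty$, so it has just one real zero, $\lambda_c=0.8540\ldots$ The theorem to be proved has four parts.

**(a) Limit.** $Q_N$ converges in distribution, with all its moments. For $Q>0$, $Q\ne1$, the limit has the continuous density

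$$P(Q)=\frac1{2\pi i\sqrt{\pi Q}}\lim_{L\to\infty}\int_{-iL}^{iL}\frac{e^{\lambda(1-Q)}}{\sqrt\lambda\,G(\lambda)}\,d\lambda,\tag{1.4}$$

with the principal square root. At each such $Q$, the density $P_N(Q)$ of $Q_N$ tends to $P(Q)$.

**(b) Singularities.** $\sqrt Q\,P(Q)$ has a finite positive limit as $Q\to0$, and

$$P(Q)=-\pi^{-2}\log|Q-1|+O(1)\qquad(Q\to1).\tag{1.5}$$

**(c) Moments.** The limiting moments are

$$M_m=\frac{\Gamma(m+\frac12)}{\sqrt\pi}\times\text{coefficient of }\lambda^m\text{ in }\frac{e^\lambda}{G(\lambda)}.\tag{1.6}$$

**(d) Poles and decay.** $G$ has infinitely many zeros, of which $\lambda_c$ is the nearest to the origin. For some $c>\lambda_c$, as $m\to\infty$ and $Q\to\infty$ respectively,

$$M_m=\frac{2\,\Gamma(m+\frac12)}{\sqrt\pi}\left(\lambda_c^{-m}+O(c^{-m})\right),\qquad P(Q)=2\sqrt{\frac{\lambda_c}{\pi Q}}\,e^{-\lambda_cQ}+O(e^{-cQ}).\tag{1.7}$$

Formula (1.4) is (5.6) of [1], and (1.6) is their (4.8); the changes of variable are given below. The leading terms of (1.7) are their (4.11) and (5.13), with $\lambda_c=t_c^2/2$.

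The derivation in [1] is formal, and the analysis at $Q=1$ is omitted there. The closest rigorous work is earlier. The ratio $S_{1N}/\sqrt{S_{2N}}$ is a self-normalized sum, and Logan, Mallows, Rice and Shepp [2] obtained limiting densities and moments for such sums of heavy-tailed variables from the joint transform of the two sums. They also discussed the singularities and the tail. The recent account [3] still follows their route to the density. The series representation of [4] gives existence of the limit quickly, but does not evaluate it.

We avoid the joint transform by showing that the limit factorizes as $V\cos^2\theta$. The variable $V$ is classical: it is Darling's limiting ratio of a sum to its largest term [5], and the reciprocal of the largest weight in a Poisson–Dirichlet distribution [6]. The properties of $V$ that we need are known, but we prove them here. Our use of polar coordinates is related to Craig's formula for the Gaussian tail [7] and to the work of Pillai and Meng on Gaussian ratios [8]. Multiplying by an independent Rayleigh variable is a familiar device for Brownian excursions [9], and the limiting factorization may be implicit in that theory. We have not found the finite-$N$ identity (2.3) in the literature.

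Section 2 contains this identity, and section 3 its large-$N$ limit. The singularities are read off in section 4, the moments in section 5, and the integral and its decay in section 6. Pointwise convergence of the densities, which is needed for none of these, is proved in the Appendix. Averages are written $\langle\cdots\rangle$, $\Theta$ is the unit step, and $C$ denotes constants independent of $N$.

## 2. Ensemble averaging: an exact identity on the circle

Give each zero $x_n$ an independent standard Gaussian partner $w_n$, and write

$$(w_n,x_n)=r_n(\cos\theta_n,\sin\theta_n).\tag{2.1}$$

All the radii and angles are independent. The angles are uniform, and the radii have the Rayleigh law $\mathrm{Prob}(r_n>s)=e^{-s^2/2}$. Define

$$z=\min_n|x_n|,\qquad V_N=\sum_n\frac{z^2}{x_n^2},\qquad \tilde T_N=\frac{\sum_n\cot\theta_n}{\sqrt{\sum_n\csc^2\theta_n}}.\tag{2.2}$$

Thus $\tilde T_N^2$ is Tuck's function for independent uniform zeros on a circle, as in (8.2) of [1]. We claim that, for every $N$,

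$$\tilde T_N^2\ \text{ has the same law as }\ V_N\cos^2\theta,\tag{2.3}$$

where $\theta$ is a uniform angle independent of $V_N$. The proof is to look in two ways at

$$Y=z\sum_n\cot\theta_n=\sum_n\frac z{x_n}\,w_n.\tag{2.4}$$

First, fix the angles. Then

$$\mathrm{Prob}(z>s)=\prod_n\mathrm{Prob}\left(r_n>s|\csc\theta_n|\right)=\exp\Big(-\tfrac12s^2\sum_n\csc^2\theta_n\Big).$$

So $r=z\sqrt{\sum\csc^2\theta_n}$ is a Rayleigh variable independent of the angles, and $Y=r\,\tilde T_N$.

Second, fix the $x_n$. Then $Y$ is a centred Gaussian with variance $V_N$. By (2.1), $Y$ therefore has the law of $r'\cos\theta\,\sqrt{V_N}$, where $r'$ is Rayleigh and the three factors are independent.

Equating the two resulting expressions for $\langle Y^{2m}\rangle$ and cancelling the Rayleigh moment shows that the two variables in (2.3) have the same moments. Both lie in $[0,N]$, so they have the same law.

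## 3. Large $N$ limit: from the circle to the line

We first find the limit of $V_N$, conditioning on the extreme term as Darling does [5]. The density of $|x_n|$ is $f(x)=ae^{-x^2/2}$, with $a=\sqrt{2/\pi}$. Writing $p(z)=\int_z^\infty f$, we have

$$\mathrm{Prob}(aNz>s)=p\big(s/(aN)\big)^N\to e^{-s}.\tag{3.1}$$

Given $z$, the other $N-1$ moduli are independent, with density $f/p(z)$ on $(z,\infty)$. For $\mathrm{Re}\,\lambda\le0$, the conditional average of $e^{\lambda V_N}$ is therefore

$$e^\lambda\left[1-\frac z{p(z)}\int_1^\infty\left(1-e^{\lambda/u^2}\right)f(zu)\,du\right]^{N-1}.\tag{3.2}$$

As $z\to0$, the bracket is $1-az(G(\lambda)-1)+o(z)$, by dominated convergence. As a function of $s=aNz$, (3.2) thus tends to $e^\lambda e^{-s(G(\lambda)-1)}$, uniformly for bounded $s$. Its modulus is at most 1, and $\mathrm{Re}\,G\ge1$, so (3.1) gives

$$\langle e^{\lambda V_N}\rangle\to e^\lambda\int_0^\infty e^{-sG(\lambda)}\,ds.$$

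By Lévy's continuity theorem, $V_N$ converges in distribution to a variable $V\ge1$ with

$$\langle e^{\lambda V}\rangle=\frac{e^\lambda}{G(\lambda)}\qquad(\mathrm{Re}\,\lambda\le0).\tag{3.3}$$

Next we compare $T_N=S_{1N}/\sqrt{S_{2N}}$ with $\tilde T_N$. Only their separate laws matter, so we may couple them afresh. Take the $\theta_n$ uniform on the period $(-\frac12\pi,\frac12\pi)$, and define standard Gaussian variables $x_n$ by $\int_0^{x_n}e^{-u^2/2}du=a\theta_n$. Then $y_n=a/x_n$ equals $1/\theta_n+O(\theta_n)$ near $\theta_n=0$. Hence $y_n-\cot\theta_n$ and $y_n-\csc\theta_n$ are bounded odd functions of $\theta_n$. With $\|\cdot\|$ the Euclidean norm in $\mathbb R^N$,

$$T_N-\tilde T_N=\frac{\sum_n(y_n-\cot\theta_n)+\tilde T_N\big(\|(\csc\theta_n)\|-\|(y_n)\|\big)}{\|(y_n)\|}.\tag{3.4}$$

The sum has mean zero and variance $O(N)$. The two norms differ by $O(\sqrt N)$, by the triangle inequality. Also $\langle\tilde T_N^2\rangle\le1$, because the cross terms are odd. So the numerator has mean modulus $O(\sqrt N)$. The denominator is at least $a/z$, and $\sqrt N\,z\to0$ in probability by (3.1). Therefore $T_N-\tilde T_N\to0$ in probability, and (2.3) gives

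$$Q_N\to V\cos^2\theta\quad\text{in distribution},\tag{3.5}$$

with $V$ and $\theta$ independent.

For fixed $v$, the variable $v\cos^2\theta$ has an arcsine density $k(Q,v)$. So the limiting density is

$$P(Q)=\langle k(Q,V)\rangle,\qquad k(Q,v)=\frac{\Theta(v-Q)}{\pi\sqrt{Q(v-Q)}}.\tag{3.6}$$

## 4. Singularities of $P(Q)$

Since $V\ge1$, (3.6) gives at once $\sqrt Q\,P(Q)\to\langle V^{-1/2}\rangle/\pi$ as $Q\to0$.

For the singularity at $Q=1$ we need the law of $V$ near 1. For $s>0$ we have $\int_0^\infty(1-e^{-s/u^2})\,du=\sqrt{\pi s}$, so $G(-s)=\sqrt{\pi s}+\int_0^1e^{-s/u^2}du$. Dividing by $\sqrt{\pi s}\,G(-s)$ gives

$$\frac1{\sqrt{\pi s}}=\frac1{G(-s)}+\frac1{\sqrt{\pi s}}\cdot\frac1{G(-s)}\cdot\int_0^1e^{-s/u^2}du.\tag{4.1}$$

The left side is the Laplace transform of $dv/(\pi\sqrt v)$. By (3.3), $1/G(-s)$ is that of the law of $V-1$. The last term is the transform of a convolution of three positive measures on $[0,\infty)$, the third of which is carried by $[1,\infty)$. By uniqueness of Laplace transforms, $V$ has a density $\rho$ satisfying

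$$\rho(v)\le\frac1{\pi\sqrt{v-1}}\quad(v>1),\qquad\text{with equality for }1<v<2.\tag{4.2}$$

In particular $\rho$ is bounded near any positive $Q\ne1$. Hence $\langle|V-Q|^{-1/2}\rangle$ is finite, and (3.6) is continuous there.

For $Q$ near 1, the values $V\ge2$ contribute $O(1)$ to (3.6). The remaining values contribute exactly

$$\frac1{\pi^2\sqrt Q}\int_{\max(1,Q)}^2\frac{dv}{\sqrt{(v-1)(v-Q)}}=\frac{2\log\left(1+\sqrt{2-Q}\right)-\log|Q-1|}{\pi^2\sqrt Q}.\tag{4.3}$$

This proves (1.5).

## 5. Moments of $Q$

Given the moduli $|x_n|$, the ratio $T_N$ is a sum $\sum\pm c_n$ with independent fair signs and $\sum c_n^2=1$. This gives the standard bound (cf. [10])

$$\langle\cosh T_N\rangle=\Big\langle\prod_n\cosh c_n\Big\rangle\le e^{1/2}.$$

So every power of $Q_N$ is uniformly integrable, and by (3.5)

$$\langle Q_N^m\rangle\to M_m=\langle\cos^{2m}\theta\rangle\langle V^m\rangle=\frac{\Gamma(m+\frac12)}{\sqrt\pi}\,\frac{\langle V^m\rangle}{m!}.\tag{5.1}$$

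Differentiating (3.3) $m$ times and letting $\lambda\uparrow0$ gives (1.6).

The first values are $1,\,2,\,6,\,\frac{74}3,\,130$, as in Table 1 of [1]. By (1.3), $e^\lambda/G=1-2\lambda(\log G)'$, so for $m\geq1$ the coefficient in (1.6) is $2m$ times that of $-\log G$. With $\lambda=t^2/2$, this is (4.8) of [1].

For large $m$ we must locate the zeros of $G$. From (1.2), for real $\xi$ and $\eta$,

$$\mathrm{Re}\,G(\xi+i\eta)=G(\xi)+\int_1^\infty e^{\xi/u^2}\left(1-\cos\frac\eta{u^2}\right)du.\tag{5.2}$$

The integral is positive when $\eta\ne0$, so $\lambda_c$ is the only zero with $\xi\le\lambda_c$. If $\xi\ge0$ and $|\eta|\ge1$, keeping only $u>\sqrt{|\eta|}$ and rescaling gives

$$\mathrm{Re}\,G(\xi+i\eta)\ge G(\xi)+\sqrt{|\eta|}\int_1^\infty\left(1-\cos u^{-2}\right)du.\tag{5.3}$$

So the strip $0\le\xi\le\lambda_c+1$ contains only finitely many zeros. We can therefore fix $c>\lambda_c$ such that $\lambda_c$ is the only zero with $\xi\le c$.

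By (1.3),

$$G'(\lambda_c)=-\frac{e^{\lambda_c}}{2\lambda_c}.\tag{5.4}$$

Hence $e^\lambda/G(\lambda)-2/(1-\lambda/\lambda_c)$ is analytic for $|\lambda|\le c$, and Cauchy's estimate for its coefficients gives the first formula in (1.7).

There are nevertheless infinitely many zeros. The series (1.2) gives $|G(\lambda)|\le e^{|\lambda|}$. If the zeros were finite in number, Hadamard's factorization would make $G$ a polynomial times $e^{\beta\lambda}$. That is incompatible with $G(-s)\sim\sqrt{\pi s}$ as $s\to\infty$.

## 6. $P(Q)$ as an integral, and its decay

For real $b\ne0$, Fresnel's integral gives

$$\frac1{2\pi i}\int_{-iL}^{iL}\frac{e^{\lambda b}}{\sqrt\lambda}\,d\lambda=\frac1\pi\int_0^L\frac{\cos(b\eta-\frac14\pi)}{\sqrt\eta}\,d\eta\ \to\ \frac{\Theta(b)}{\sqrt{\pi|b|}}\qquad(L\to\infty).\tag{6.1}$$

Rescaling $\eta$ shows that the truncated integrals are bounded by $C|b|^{-1/2}$, uniformly in $L$. Put $b=V-Q$ and average, using (3.3). Dominated convergence applies because $\langle|V-Q|^{-1/2}\rangle<\infty$. By (3.6), the result is (1.4).

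To recover the form given in [1], note that the two halves of the contour contribute complex conjugate amounts to (1.4). On the upper half put $\lambda=i\tau^2/4$. The function $\chi$ of [1] is $\chi(\tau)=\sqrt2\,e^{i\pi/4}G(i\tau^2/4)$, so (1.3) reads $e^\lambda/G=1-\tau\chi'/\chi$. Thus

$$P(Q)=\frac1{\pi^{3/2}\sqrt Q}\,\mathrm{Im}\ e^{i\pi/4}\int_0^\infty e^{-i\tau^2Q/4}\left(1-\tau\frac{\chi'(\tau)}{\chi(\tau)}\right)d\tau.\tag{6.2}$$

The term 1 drops out, because $e^{i\pi/4}\int_0^\infty e^{-i\tau^2Q/4}d\tau=\sqrt{\pi/Q}$ is real. What remains is (5.6) of [1].

For the decay, let $Q\ge2$ and $\psi(\lambda)=1/(\sqrt\lambda\,G(\lambda))$. The singularity of $\psi$ at 0 is integrable. By (5.3), $\psi=O(1/|\lambda|)$ at infinity in the strip $0\le\mathrm{Re}\,\lambda\le c$. So the contour in (1.4) can be moved to $\mathrm{Re}\,\lambda=c$. It crosses only the pole $\lambda_c$, and (5.4) gives

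$$P(Q)=2\sqrt{\frac{\lambda_c}{\pi Q}}\,e^{-\lambda_cQ}+\frac1{2\pi i\sqrt{\pi Q}}\int_{c-i\infty}^{c+i\infty}e^{\lambda(1-Q)}\psi(\lambda)\,d\lambda.\tag{6.3}$$

On the new line, (1.3) gives

$$\psi'=\left(\frac{e^\lambda}{2G}-1\right)\frac{\psi}{\lambda}=O(|\lambda|^{-2}).$$

One integration by parts shows that the last term of (6.3) is $O(e^{-cQ})$. This is the second formula in (1.7).

## 7. Concluding remarks

The two readings of (2.4) replace the multiple Fourier integral, the Bessel expansions and the regularized divergent integrals of [1]. The resummation of distant poles with the Lerch transcendent, used there to evaluate $P(Q)$ and to account for its logarithm, is bypassed rather than reproved. The logarithm, together with its coefficient, comes from the two square-root singularities that meet in the real integral (4.3).

The factorization also has a simple meaning. For equally spaced zeros, Tuck's function is distributed as $\cos^2\theta$, by (1.10) of [1]. Poisson disorder multiplies this by the independent factor $V\ge1$. The argument relies on independence of the zeros, so it says nothing about the GUE limit left open in [1].

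## Appendix. The densities converge at every positive $Q\ne1$

This uses only (3.5) and the continuity of $P$. The method is to single out one zero by size-biased sampling (cf. [6]).

Add a zero $x=x_{N+1}$. The weights $x_n^{-2}/S_{2,N+1}$ sum to 1, so by symmetry, for any measurable $F\ge0$,

$$\langle F(Q_{N+1})\rangle=(N+1)\left\langle\frac{F(Q_{N+1})}{1+x^2S_{2N}}\right\rangle.$$

In the integral over $x$, substitute $x\sqrt{S_{2N}}=\tan\phi$. Then

$$Q_{N+1}=(\cos\phi+T_N\sin\phi)^2=(1+Q_N)\cos^2(\phi-\arctan T_N),$$

and so

$$P_{N+1}(q)=\big\langle W_N\,E_N(q)\,k(q,1+Q_N)\big\rangle,\qquad W_N=(N+1)\sqrt{\frac\pi{2S_{2N}}}.\tag{A.1}$$

Here $E_N(q)\in[0,1]$ is the mean of $\exp(-\tan^2\phi/(2S_{2N}))$ over the two angles, modulo $\pi$, at which $Q_{N+1}=q$. We set $E_N(q)=1$ if there are no such angles. Every moment of $W_N$ is bounded in $N$, because $W_N\le CNz$ and $\mathrm{Prob}(z>s)=p(s)^N\le e^{-aNs}$.

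*Uniform integrability.* For $v\ge1$,

$$\int k(q,v)\,|q-b|^{-1/3}dq\le C\qquad(b\text{ real}),\tag{A.2}$$

$$\int k(q,v)\,|q-b|^{-2/3}dq\le C\left(b^{-2/3}+b^{-1/2}|v-b|^{-1/6}\right)\qquad(b>0).\tag{A.3}$$

For (A.2), scale to $v=1$ and use Hölder's inequality with exponents $\frac53$ and $\frac52$. For (A.3), split the range at $q=b/2$ and use

$$\int_{-\infty}^\infty|q-b|^{-2/3}|q-v|^{-1/2}dq=C|v-b|^{-1/6}.$$

By (A.1) and (A.2), $\langle|Q_N-b|^{-1/3}\rangle\le C$ for all real $b$ and $N\ge2$. Then (A.1), (A.3) and the Cauchy–Schwarz inequality bound $\langle|Q_N-b|^{-2/3}\rangle$ uniformly for $N\ge3$, and locally uniformly for $b>0$. The same bound is trivial for $b<0$.

Take $b=q-1$, with $q$ near a fixed positive $Q\ne1$. Then $k(q,1+Q_N)$ is bounded in $L^{4/3}$, so $W_Nk(q,1+Q_N)$ is bounded in $L^{5/4}$ by Hölder's inequality. The variables averaged in (A.1) are therefore uniformly integrable in $N$ and $q$. In particular, for $N\ge3$, (A.1) is the continuous version of the density near $Q$.

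*Convergence.* Let $q_N\to Q$. The limit law (3.5) has no atoms. So for large $N$, outside an event of arbitrarily small probability, $Q_N$ is bounded and stays a fixed distance from $Q-1$ and $Q$. There,

$$k(q_N,1+Q_N)-k(Q,1+Q_N)\to0$$

uniformly. The two values of $u=\tan\phi$ also stay bounded, since they solve

$$(Q_N-q_N)u^2+2T_Nu+1-q_N=0.$$

As $S_{2N}\to\infty$, it follows that $E_N(q_N)\to1$ in probability. Uniform integrability now gives

$$P_{N+1}(q_N)-\langle W_N\,k(Q,1+Q_N)\rangle\to0.$$

This holds for every sequence $q_N\to Q$, including the constant one. Hence, whenever $\delta_N\to0$,

$$\sup_{|q-Q|\le\delta_N}|P_N(q)-P_N(Q)|\to0.\tag{A.4}$$

If $\delta_N\to0$ slowly enough, (3.5) and the continuity of $P$ show that the mean of $P_N$ over $[Q-\delta_N,Q+\delta_N]$ tends to $P(Q)$. By (A.4), $P_N(Q)\to P(Q)$.
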